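# The Price of the Best Anytime Ratio for Opaque Top-k Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Nargesian model opaque top-$k$ queries as a bandit with $L$ arms whose objective is the sum of the $k$ largest sampled scores. Their guarantee at an unknown horizon $T$ is about $(1-1/e)\mathrm{OPT}_T-\tilde O(T^{2/3})$. We study how far both terms can be improved when scores are drawn i.i.d. from distributions on $[0,1]$. Let $\rho(I)$ be the best ratio that one policy can maintain at all horizons of instance $I$ when it knows the distributions. We show that a learner can replace $1-1/e$ by $\rho(I)$ on every instance, and we determine the additive loss this requires. For large $k$, $n\ge27k$ and $L\ge\log_3(n/k)$, the minimax loss over horizons up to $n$ is $\tilde\Theta(\min\{k,(Lkn)^{1/3}\})$. At this ratio, three arms already force a loss of order $T^{2/3}$. Over all horizons at once, the minimax loss is $\Theta(k/\log^2k)$ when $4\ln k\le L\le\sqrt k$. The lower bounds use instances in which the correct first moves depend on scores too rare to observe in time.

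## 1 Introduction

An opaque scoring function, such as a trained model, reveals an element's score only when it is run on that element. Chang and Nargesian [1] answer top-$k$ queries for such functions by clustering the data and treating each cluster as a bandit arm. Their algorithm is *anytime*: it is not told when the user will stop.

### 1.1 Anytime Top-k Queries

An anytime algorithm faces two difficulties. Different horizons favor different clusters, and the clusters' score distributions are unknown.

**Example 1.1.** Dana searches an archive for the $k$ photographs that a model rates highest. One cluster often yields fair photographs, and another occasionally yields excellent ones. A short search should use the first cluster and a long search the second. Dana has not decided how long to wait. The right compromise depends on how good the rare photographs are, which is expensive to find out.

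In the guarantee of [1], the constant pays for the first difficulty and the additive term pays for the second. That paper calls the additive term unavoidable, but proves no lower bound. We raise the constant to the best multiplicative guarantee that the instance admits, and ask what additive term must accompany it.

### 1.2 Solution Sketch

Our upper bounds estimate the arms and solve a linear program that plans for all horizons together.

The main work is the lower bound. One might expect distant horizons to have little influence on early decisions, since early samples form a small part of a long run. We construct a chain of horizons $3k,9k,27k,\dots$ along which the influence does not decay. A saving at one horizon can be exchanged for an almost equal saving at the next. The learner must therefore estimate, within $3k$ samples, a score distribution that is visible only at the far end of the chain.

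Our contributions, all for i.i.d. scores in $[0,1]$, are as follows.

1. We attain the instance-optimal ratio with loss $\tilde O(L^{1/3}T^{2/3})$ at every $T$. Given a bound $n\ge k$ on the horizon, such as the dataset size, the loss is $\tilde O((Lkn)^{1/3})$.
2. We prove that $\min\{k,(Lkn)^{1/3}\}$ is optimal at this ratio up to logarithmic factors, for large $k$, $n\ge27k$ and $L\ge\log_3(n/k)$. For $n=27k$ the lower bound loses no logarithm.
3. With no bound on the horizon, we prove that the optimal loss at this ratio is $\Theta(k/\log^2k)$, for large $k$ and $4\ln k\le L\le\sqrt k$.

§2 defines the problem, §3 gives the algorithms, and §4 contains the proofs. §5 covers related work, and §6 and §7 discuss the results.

## 2 Problem Definition

### 2.1 Top-k Bandit

An instance $I$ consists of $L$ distributions on $[0,1]$. In each iteration a policy pulls an arm and receives an independent score from it. Let $S_T$ be the multiset of the first $T$ scores, and let $\mathrm{STK}(S_T)$ be the sum of its (at most) $k$ largest elements. Let $\mathrm{OPT}_T$ be the largest value of $\mathbb E\,\mathrm{STK}(S_T)$ over adaptive policies that know both $I$ and $T$.

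| Notation | Definition |
|---|---|
| $G_l(z)$ | Probability that arm $l$ scores more than $z$ |
| $\gamma_l(\tau)$ | $\mathbb E(X-\tau)_+$ for a score $X$ of arm $l$ |
| $\lvert x\rvert$ | $\sum_l x_l$, for an allocation $x\in\mathbb R_+^L$ |
| $b$ | $\big(2+\sqrt{\ln(4Lk^2)}\big)^2$ |
| $\tilde O,\tilde\Theta$ | Bounds up to powers of $\log(Lk)$ |

### 2.2 Instance-Optimal Ratio

**Definition 2.1.** The *anytime ratio* of $I$ is
$$\rho(I)=\sup_\pi\ \inf_{T\ge1}\ \frac{\mathbb E_\pi\mathrm{STK}(S_T)}{\mathrm{OPT}_T},$$
where $\pi$ ranges over randomized adaptive policies that know $I$. If all scores are zero, set $\rho(I)=1$. A *learner* is a policy that does not know $I$. Its *loss* at horizon $T$ is
$$\Lambda_T=\rho(I)\,\mathrm{OPT}_T-\mathbb E\,\mathrm{STK}(S_T).$$
The *minimax loss* $R(k,L,n)$ is the infimum, over learners that know $k,L,n$, of $\sup_I\sup_{T\le n}\Lambda_T$. We allow $n=\infty$.

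Adaptive greedy does not use $T$ and is a $(1-1/e)$-approximation [1, 2], so $\rho(I)\ge1-1/e$. We always have $\Lambda_T\le\min\{k,T\}$.

## 3 Top-k Bandit Algorithms

### 3.1 Planning

We use the standard fluid relaxation
$$F(x)=\int_0^\infty\min\Big\{k,\sum_lx_lG_l(z)\Big\}dz=\min_{\tau\ge0}\Big[k\tau+\sum_lx_l\gamma_l(\tau)\Big],\tag{1}$$
and set $\Phi(T)=\max_{|x|=T}F(x)$. Equivalently, give arm $l$ total mass $x_l$. Then $F(x)$ is the value of the best $k$ units of mass.

A *schedule* is a coordinatewise nondecreasing path $x(T)$ with $|x(T)|=T$. To *follow* it, draw the arm at step $t$ from the distribution $x(t)-x(t-1)$, independently of earlier steps.

Given $M$ samples from each arm, let $\hat F$ and $\hat\Phi$ be the empirical versions of $F$ and $\Phi$. Put
$$e_M(T)=2\sqrt{bkT/M}+2\sqrt k.$$
The *plan* is a schedule $x$ that maximizes $r\in[0,1]$ subject to
$$\hat F(x(T))\ge r\hat\Phi(T)-3e_M(T)\quad\text{for all integers }T\ge1.\tag{2}$$
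These constraints are vacuous for $T\ge kM$, so the plan is found by a linear program of polynomial size.

### 3.2 Exploration and Execution

**Algorithm 1** (parameter $\alpha\ge1$). In round $t=1,\dots,k$:

1. Explore until each arm has $M_t=\lceil\alpha(t/L)^{2/3}\rceil$ exploration samples.
2. Compute the plan $x^t$ from these samples.
3. Make one *planned pull* from the distribution $x^t(k)/k$.

Then follow the average schedule $\frac1k\sum_{t\le k}x^t$ from step $k+1$ onward. These later pulls also count as planned.

For unbounded horizons we must replan. Changing plans costs time, so we change where the optimal value grows slowly.

**Algorithm 2.** Let $W=\lfloor\frac1{20}\log_2k\rfloor$ and $H_j=2^{jW}k$. A clock $u$ records how many steps of the current plan have been executed. The clock is paused during exploration and restarts.

1. Explore $\lfloor H_0/k^{2/3}\rfloor$ samples per arm and follow the resulting plan $x^0$.
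2. When $u=H_j$ with $j\ge1$, explore $\lfloor H_j/k^{2/3}\rfloor$ fresh samples per arm. Compute their plan $x^j$ and their estimate $\hat\Phi_j$.
3. Call $t\in\{H_j,2H_j,\dots,2^{W-1}H_j\}$ *flat* if $\hat\Phi_j(t)-\hat\Phi_j(t/2)\le2k/W$. Choose a flat point $\sigma_j$ uniformly at random.
4. When $u=\sigma_j$, *restart*: execute the first $\sigma_j$ steps of $x^j$, then make $x^j$ the current plan.

Since $0\le\hat\Phi_j\le k$ and $\hat\Phi_j$ is nondecreasing, at least $W/2$ of the points in step 3 are flat.

## 4 Analysis

We prove three theorems. Throughout, $k_0$ is a sufficiently large absolute constant.

**Theorem 4.1.** For every instance and every $T$, with $h=\min\{k,T\}$, Algorithm 1 has
$$\Lambda_T=O\Big(L^{1/3}h^{2/3}\big(\alpha+\sqrt{bT/(\alpha h)}\big)\Big).$$
Taking $\alpha=1$ gives $\Lambda_T=O(\sqrt b\,L^{1/3}T^{2/3})$ for all $T$. For $n\ge k$, taking $\alpha=(bn/k)^{1/3}$ gives $R(k,L,n)=O((bLkn)^{1/3})$.

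**Theorem 4.2.** Let $k\ge k_0$, $n\ge27k$, $m=\lfloor\log_3(\min\{n,k^2\}/k)\rfloor$ and $L\ge m$. Then
$$R(k,L,n)=\Omega\Big(\frac{\min\{k,(Lkn)^{1/3}\}}{m^3}\Big).$$
In particular, with three arms every learner has $\Lambda_T=\Omega(T^{2/3})$ on some instance at some $T\le27k$.

**Theorem 4.3.** If $k\ge k_0$ and $4\ln k\le L\le\sqrt k$, then $R(k,L,\infty)=\Theta(k/\log^2k)$.

### 4.1 Objective Function Analysis

The function $F$ is monotone and concave, and it is linear on $|x|\le k$. The function $\Phi$ is concave, nondecreasing, 1-Lipschitz and at most $\min\{k,T\}$.

**Lemma 4.4.**

(a) If a policy has expected pull counts $x$ at time $T$, then $\mathbb E\,\mathrm{STK}(S_T)\le F(x)$.

(b) If the pulls are independent, then $\mathbb E\,\mathrm{STK}(S_T)\ge F(x)-\sqrt k$, and $\mathbb E\,\mathrm{STK}(S_T)=F(x)$ when $T\le k$.

Consequently, $\Phi(T)-\sqrt k\le\mathrm{OPT}_T\le\Phi(T)$.

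*Proof.* For every $\tau\ge0$, the scores $X_t$ satisfy
$$\mathrm{STK}(S_T)\le k\tau+\sum_{t\le T}(X_t-\tau)_+.\tag{3}$$
Taking expectations and using (1) gives (a).

For (b), write $\mathrm{STK}(S_T)=\int_0^1\min\{k,K_z\}\,dz$, where $K_z$ counts the scores above $z$. This count is a sum of independent indicators. If its mean $\theta$ is at most $k$, then $\mathbb E\min\{k,K_z\}\ge\theta-\mathbb E|K_z-\theta|\ge\theta-\sqrt k$. If $\theta>k$, first thin the indicators so that the mean is $k$. When $T\le k$, the minimum always equals $K_z$. ∎

**Lemma 4.5.** With probability at least $1-1/k$, the plan $x$ computed from $M$ samples per arm satisfies, for all integers $T$,
$$|\hat\Phi(T)-\Phi(T)|\le e_M(T),\qquad F(x(T))\ge\rho(I)\Phi(T)-5e_M(T).$$
Hence $\mathbb EF(x(T))\ge\rho(I)\Phi(T)-6e_M(T)$.

*Proof.* Generate an arm's samples from uniform variables, so that a score exceeds $z$ when its uniform variable is below $G_l(z)$. Let $A(p)$ be the fraction of these variables below $p$. Chernoff's bound and the inequality $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$ give
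$$\Pr\big[|\sqrt{A(p)}-\sqrt p|\ge\eta\big]\le2e^{-M\eta^2}.$$
Apply this at $p=j/M$ with $M\eta^2=\ln(4Lk^2)+j/k$. Summed over all $j$ and all arms, the failure probabilities total at most $1/k$. Interpolating between grid points by monotonicity gives
$$\Big|\sqrt{\hat G_l(z)}-\sqrt{G_l(z)}\Big|\le\sqrt{b/M}+\sqrt{G_l(z)/k}\qquad\text{for all }l,z.$$

Fix $z$ and $|x|=T$. Let $B=(\sum_lx_lG_l(z))^{1/2}$, and define $\hat B$ likewise. Minkowski's inequality gives $|\hat B-B|\le\sqrt{bT/M}+B/\sqrt k$. Considering $B\le\sqrt k$ and $B>\sqrt k$ separately, we get
$$|\min\{\sqrt k,\hat B\}-\min\{\sqrt k,B\}|\le\sqrt{bT/M}+1.$$
Both minima are at most $\sqrt k$, so their squares differ by at most $e_M(T)$. Integrating over $z$ gives $|\hat F(x)-F(x)|\le e_M(T)$, and the bound on $\hat\Phi$ follows.

Now take a policy with ratio at least $r$ at all horizons. Its expected pull counts form a schedule whose fluid value is at least $r\Phi(T)-\sqrt k$, by Lemma 4.4. This schedule satisfies (2). The optimum of (2) is therefore at least $\rho(I)$. Converting back from $\hat F,\hat\Phi$ to $F,\Phi$ costs $2e_M(T)$. The failure event costs at most $1$ in expectation. ∎

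### 4.2 Regret Analysis

*Proof of Theorem 4.1.* Assume $L\le h$, since otherwise $\Lambda_T\le h$ suffices. Let $u$ be the number of planned pulls by time $T$. It is deterministic, and
$$T-u\le LM_h\le2\alpha L^{1/3}h^{2/3},\qquad\sum_{t\le h}M_t^{-1/2}\le\tfrac32\alpha^{-1/2}L^{1/3}h^{2/3}.$$
Given the exploration samples, the planned pulls are independent.

If $u\le k$, linearity and Lemma 4.5 give
$$\mathbb E\,\mathrm{STK}(S_T)\ge\frac1k\sum_{t\le u}\mathbb EF(x^t(k))\ge\rho(I)\Phi(u)-\frac6k\sum_{t\le u}e_{M_t}(k).$$
If $u>k$, the planned pulls have total allocation $\frac1k\sum_{t\le k}x^t(u)$. Concavity and Lemmas 4.4 and 4.5 give
$$\mathbb E\,\mathrm{STK}(S_T)\ge\rho(I)\Phi(u)-\frac6k\sum_{t\le k}e_{M_t}(T)-\sqrt k.$$
In both cases the error is $O\big(\sqrt{bT/h}\,\sum_{t\le h}M_t^{-1/2}+\sqrt h\big)$. Finally, $\Phi(u)\ge\mathrm{OPT}_T-(T-u)$. ∎

*Proof of the upper bound in Theorem 4.3.* Plan $x^j$ is used only while $u<H_{j+2}\le k^{1/10}H_j$. In that range its error $e_M$ is $O(k^{0.9})$. Its exploration takes at most $k^{-1/6}H_j$ pulls, because $L\le\sqrt k$. This proves the bound for $T<H_1$.

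Let $H_J\le T<H_{J+1}$ with $J\ge1$, and let $u$ be the clock at time $T$. Exploration has taken at most $2k^{-1/6}T$ pulls. Restarts have taken at most $\sum_{\sigma_j\le u}\sigma_j\le2u$ pulls. Thus $u\ge T/4\ge H_{J-1}$, and the current plan has index between $J-2$ and $J$.

Condition on all exploration samples, regarded as drawn in advance. Assume that Lemma 4.5 holds for these at most three indices. The opposite event costs at most $3$ in expectation.

Given the $\sigma_j$, the current plan has expected value at least $\rho(I)\Phi(u)-O(k^{0.9})$. It remains to bound the expectation of
$$\Phi(T)-\Phi(u)\le(T-u)\Phi'(u),$$
where $\Phi'$ is the right derivative. Since $\Phi'(u)\le4k/T$, exploration contributes $O(k^{5/6})$. Each flat point is chosen with probability at most $2/W$, so restarts contribute at most
$$\frac2W\sum_{\text{flat }t\le T}t\,\Phi'(\max\{t,T/4\}).$$

At most two flat points lie in $(T/4,T]$. If there are others, let $t^*$ be the largest of them. Together those others contribute at most $2t^*\Phi'(t^*)$ to the sum. The point $t^*$ and the points in $(T/4,T]$ all have index at least $J-2$. Each of them therefore satisfies
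$$t\Phi'(t)\le2(\Phi(t)-\Phi(t/2))\le4k/W+O(k^{0.9}).$$
The total loss is $O(k/W^2)$. ∎

### 4.3 Hard Instances

We use scores in $[0,2]$. Halving them changes only constants.

**Parameters.** Let $\kappa>0$ be a sufficiently small absolute constant. In this subsection, constants in $O(\cdot)$ do not depend on $\kappa$. Fix $3\le m\le L$ and $0<\varepsilon\le\kappa/m$. Put
$$g=\kappa/m,\qquad q=1+g,\qquad v_i=q^{i-1}\quad(1\le i<m).$$
The *checkpoints* are $T_i=3^ik$ for $1\le i\le m$, and $T_0=0$. Define $\zeta,\lambda_0,a$ by
$$\zeta\sum_{j=0}^{m-2}(1-g)^j=\frac1{15},\qquad\lambda_0=\frac gq\Big(\frac13-\zeta\Big),\qquad a=\frac32+\frac{15\lambda_0}{2g}.$$
Then $0<\zeta\le1/29$ and $3.7\le a\le4$. The *thresholds* are $\tau_1=1-ag$ and $\tau_i=v_{i-1}$ for $2\le i\le m$.

**Arms.** Every arm scores $\omega=\tau_1-g$, except as follows.

- Arm 1 scores $v_1=1$ with probability $1/3$, scores $\tau_1+g$ with probability $1/18$, and scores $\tau_1$ with probability $\varepsilon$.
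- Arm $j$, for $2\le j<m$, scores $v_j$ with probability $3^{-j}$.
- Each *top arm* $m,\dots,L$ has a hit with probability $3^{-m}$. A hit scores $v_{m-1}+2gq^{m-2}$ with probability $p$, and $v_{m-1}$ otherwise.

In instance $I_0$, every top arm has $p=1/2$. In instance $I_l$, for $m\le l\le L$, arm $l$ instead has a value $p^*\ge1/2$ chosen below.

Within an instance, "arm $m$" means a best top arm, and $v_m$ is the mean score of its hits. Put $d_i=v_i-v_{i-1}$ for $2\le i\le m$. Then $v_i/d_i=q/g$ for $i<m$. Consecutive increments have ratio $q$, except that $d_m/d_{m-1}=2pq$. Set
$$\lambda=\lambda_0\ \text{ in }I_0,\qquad\lambda=\lambda_0+g\varepsilon\ \text{ in }I_l.$$

**Balancing the checkpoints.** Our reference schedule will collect mass $y_ik$ of hits from arm $i+1$ before checkpoint $i$, with $y_m=0$. Its shortfall at checkpoint $i$, divided by $k$, will be
$$s_1=g\big((2a-\tfrac12)y_1-\tfrac16\big),\qquad s_i=d_i(\tfrac13-y_{i-1})+(2d_i-d_{i+1})y_i\quad(i\ge2).$$
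The last term is absent when $i=m$.

**Lemma 4.6.** There is $p^*\in[\frac12,\frac12+O(m\varepsilon)]$ such that, in every instance, the equations $s_i=\lambda v_i$ for $1\le i\le m$ have a solution with $0\le y_i\le1/12$. In $I_0$ it has $y_1=1/15$. In $I_l$ it has $y_1=1/15+\varepsilon/(2a-\frac12)$.

*Proof.* Write $\lambda=\lambda_0+g\eta$ with $\eta\in\{0,\varepsilon\}$. The first equation gives the stated $y_1$. Equations $2,\dots,m-1$ read
$$(2-d_{i+1}/d_i)\,y_i=y_{i-1}-\zeta+q\eta.$$
In $I_0$, the values $y_i=\zeta\sum_{j=0}^{m-i-1}(1-g)^j\in[0,1/15]$ solve these and the last equation.

In $I_l$, solve forward up to $y_{m-2}$. Each of these values exceeds its counterpart in $I_0$ by an amount in $[0,O(m\varepsilon)]$. Put $z=y_{m-2}-\zeta+q\varepsilon$ and $D=2p^*q$. Equation $m-1$ gives $y_{m-1}=z/(2-D)$. Equation $m$ becomes
$$\psi(D):=D\Big(\frac13-\lambda-\frac z{2-D}\Big)-\frac{\lambda q}g=0.$$
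Comparison with $I_0$ gives $-O(m\varepsilon)\le\psi(q)\le0$ and $0\le z\le1/15+O(\kappa)$. On $[1,1.05]$,
$$\psi'(D)=\frac13-\lambda-\frac{2z}{(2-D)^2}\ge\frac16.$$
So $\psi$ has a root in $[q,q+O(m\varepsilon)]$. All the $y_i$ then lie in $[0,1/15+O(\kappa)]$. ∎

In particular, $d_i=g(1+O(\kappa))$ for every $i$.

**The reference schedule.** During *period* $i$, which is $(T_{i-1},T_i]$, give $3y_iT_i$ pulls to arm $i+1$ and the rest to arm $i$. In period 1, arm 1 goes first. In later periods, mix the two arms in constant proportion. After $T_m$, use only arm $m$. Call this schedule $x(T)$.

**Lemma 4.7.** In every instance, $\Phi(T_i)\ge kv_i$ and
$$F(x(T_i))=k\tau_i+\sum_jx_j(T_i)\gamma_j(\tau_i)=(1-\lambda)kv_i.\tag{4}$$
Moreover, $\rho(I)\ge1-\lambda-4/\sqrt k$.

*Proof.* Pulling only arm $i$ gives $\Phi(T_i)\ge kv_i$.

**At the checkpoints.** By time $T_i$, the mass at $v_i$ from arm $i$ is $k\mu_i$, where
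$$\mu_1=1-3y_1,\qquad\mu_i=\tfrac23-3y_i+y_{i-1}\quad(i\ge2).$$
For $i=m$ this counts all hits of arm $m$. For $i\ge2$ we have $\mu_i+y_i\le1$ and
$$\mu_{i-1}+\mu_i+y_i\ge\tfrac43-2y_{i-1}-2y_i\ge1.$$
Thus $\tau_i$ attains the minimum in (1), and
$$F(x(T_i))/k=y_iv_{i+1}+\mu_iv_i+(1-\mu_i-y_i)v_{i-1}=v_i-s_i.$$

At $T_1$, the mass above $\tau_1$ is
$$k(\tfrac76\mu_1+y_1)=k\big(1-\tfrac52(y_1-\tfrac1{15})\big)\le k.\tag{5}$$
The mass at $\tau_1$ is $3\varepsilon\mu_1k\ge2\varepsilon k$, which fills the gap to $k$. So $\tau_1$ attains the minimum, and
$$F(x(T_1))/k=\tau_1+\mu_1g(a+\tfrac16)+y_1g(a+1)=v_1-s_1.\tag{6}$$
This proves (4). We next show that $F(x(T))\ge(1-\lambda)\Phi(T)$ for every $T$.

**Before $T_1$.** For $\tau\le\tau_1+g$, arm 1 has the largest $\gamma_j(\tau)$. Pulling it at most $T_1$ times puts mass at most $k$ above $\tau_1+g$. By (1), pulling only arm 1 therefore attains $\Phi(T)$ for $T\le T_1$. In particular, $\Phi(T_1)=kv_1$.

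The schedule is thus optimal until time $\mu_1T_1\ge k$. From then until $T_1$, the function $\Phi$ grows at rate at least $(a-1)g/3\ge0.9g$. The function $F(x(T))$ grows at rate at most $\gamma_2(\omega)=(a+2)g/9\le2g/3$. So $F(x(T))-(1-\lambda)\Phi(T)$ decreases on this interval, and it is zero at $T_1$.

**Between $T_{i-1}$ and $T_i$, for $i\ge2$.** Take $\tau=v_{i-1}-d_i/2$. Arms before $i-1$ have $\gamma_j(\tau)=0$. Arms $i-1$ and $i$ tie. Later arms are no better, because $v_{j+1}-\tau\le3(v_j-\tau)$ for $j\ge i$.

Hence $\Phi(T)\le k\tau+T\gamma_i(\tau)$. This line passes through $(T_{i-1},kv_{i-1})$ and $(T_i,kv_i)$. The function $F(x(T))$ is concave on the interval, so (4) gives the claim.

**After $T_m$.** The minimum in (1) is attained at some $\tau\ge v_{m-1}$, where arm $m$ has the largest $\gamma_j(\tau)$. All but $(\frac13-y_{m-1})T_m$ pulls have gone to arm $m$. Therefore
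$$F(x(T))\ge\Phi(T)-(\tfrac13-y_{m-1})T_m\gamma_m(v_{m-1})=\Phi(T)-\lambda kv_m\ge(1-\lambda)\Phi(T).$$

Finally, follow the schedule. By Lemma 4.4, rounding costs nothing for $T\le k$. For $T>k$ it costs at most $2\sqrt k$, while $\Phi(T)\ge k/2$. This gives the bound on $\rho(I)$. ∎

**No policy does better on average.** For an arbitrary policy, define
$$U_i=k\tau_i+\sum_{t\le T_i}(X_t-\tau_i)_+,\qquad\Delta_i=\mathbb EU_i-(1-\lambda)kv_i.$$
By (3), $U_i\ge\mathrm{STK}(S_{T_i})$. Let $\nu$ be the expected number of pulls of arms $3,\dots,L$ by time $T_1$.

The next lemma says that a gain at one checkpoint must be repaid at the others, at an exchange rate bounded independently of their distance.

**Lemma 4.8.** In each instance there are weights $w_i\in[1/8,2]$ such that every policy satisfies
$$\sum_{i=1}^mw_i\Delta_i\le-\frac{g\nu}{54}.$$

*Proof.* Set $w_1=1/(2a-\frac12)$ and $w_2=1$. For $2\le i<m$, set
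$$w_{i+1}d_{i+1}=w_i(2d_i-d_{i+1}).$$
Each ratio $w_{i+1}/w_i$ with $i\ge2$ is $1+O(\kappa/m)$, except the last, which is $1+O(\kappa)$. Thus $w_i=1+O(\kappa)$ for $i\ge2$. Also $1/8\le w_1\le0.15$.

A pull of arm $j$ in period $i$ contributes $P_{ij}=\sum_{h\ge i}w_h\gamma_j(\tau_h)$ to $\sum_hw_h\mathbb EU_h$. This is zero for $j<i$. The other top arms contribute no more than arm $m$. For $i\le j\le m$ we have $P_{ij}=3^{-j}C_{ij}$, where
$$C_{ij}=\sum_{h=i}^jw_h(v_j-\tau_h),$$
except that $C_{11}=w_1g(a+\frac16)$. The definition of the weights gives $3C_{ii}=C_{i,i+1}$. So arms $i$ and $i+1$ tie in period $i$.

Now let $j\ge i+1$. Up to a factor $1+O(\kappa)$,
$$C_{ij}=g\binom{j-i+2}2\quad(i\ge2),\qquad C_{1j}=g\Big[w_1(a+j-1)+\binom j2\Big].$$
When $j$ increases by one, the first expression grows by a factor of at most $2$. Since $w_1(a+1)\ge1/2$, the second grows by a factor of at most
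$$1+\frac{j+0.15}{\frac12+\binom j2}<2.44.$$
Thus $P_{i,j+1}\le\frac56P_{ij}$ for small $\kappa$.

The reference schedule therefore uses only maximizers of $P_{ij}$ in each period, and it has $\Delta_i=0$ by (4). In period 1, each pull of an arm $j\ge3$ falls short of the maximum by at least $P_{12}/6\ge g/54$. ∎

### 4.4 Lower Bounds

From now on $\kappa$ is fixed. Suppose a learner has loss at most $\Lambda$, where $\Lambda\ge0$, at every checkpoint of every instance above. By Lemmas 4.4 and 4.7,
$$\mathbb E\,\mathrm{STK}(S_{T_i})\ge(1-\lambda)kv_i-\Lambda',\qquad\Lambda':=\Lambda+10\sqrt k.\tag{7}$$
In particular, $\Delta_i\ge-\Lambda'$.

The guarantee holds only in expectation. A learner might therefore explore on rare occasions and then overreact to what it finds. The small atom at $\tau_1$ rules this out, by penalizing large deviations in either direction.

Among the first $T_1$ scores, let $Z$ count those greater than $\tau_1$, and let $Z'$ count those at least $\tau_1$. Put $\Xi=m\Lambda'/g$.

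**Lemma 4.9.** In every instance, each of $\nu$, $\mathbb E(Z-k)_+$ and $\mathbb E(k-Z')_+$ is $O(\Xi)$. Moreover,
$$\mathbb E(k-Z)=\tfrac52k(y_1-\tfrac1{15})\pm O(\Xi).$$

*Proof.* Every score is $\tau_1-g$, or $\tau_1$, or at least $\tau_1+g$. Apply (3) at $\tau_1+g$ and at $\tau_1-g$. Since $Z\le Z'$, we get
$$\mathrm{STK}(S_{T_1})\le U_1-g(Z-k)_+-g(k-Z')_+.$$
With (7), this gives
$$\Delta_1\ge-\Lambda'+g\,\mathbb E[(Z-k)_++(k-Z')_+].$$
Lemma 4.8 gives $w_1\Delta_1+g\nu/54\le2m\Lambda'$. These two inequalities prove the three $O(\Xi)$ bounds and show that $|\Delta_1|=O(g\Xi)$.

Let $9k\bar y$ be the expected number of pulls in period 1 that do not go to arm 1. If they all went to arm 2, then $\mathbb EZ$ and $\mathbb EU_1/k$ would be given by the expressions in (5) and (6), with $\bar y$ in place of $y_1$. The $\nu$ other pulls change $\mathbb EZ$ by at most $\nu$, and $\mathbb EU_1$ by $O(g\nu)$. Hence
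$$\Delta_1=-gk(2a-\tfrac12)(\bar y-y_1)\pm O(g\nu).$$
It follows that $k|\bar y-y_1|=O(\Xi)$. Substituting into (5) finishes the proof. ∎

*Proof of Theorem 4.2.* The choice of $m$ gives $m\ge3$ and $T_m\le n$. Consider the statistic
$$Y=\min\{(k-Z)_+,\,4\varepsilon k\},$$
which depends only on the first $T_1$ pulls. In $I_0$, Lemma 4.9 gives $\mathbb E_0Y=O(\Xi)$. In $I_l$, use
$$Y\ge(k-Z)-(k-Z')_+-(Z'-Z-4\varepsilon k)_+.$$
The count $Z'-Z$ is stochastically dominated by $\mathrm{Binomial}(3k,\varepsilon)$. So the last term has expectation at most $\sqrt k\le\Xi$. Lemmas 4.6 and 4.9 now give
$$\mathbb E_lY\ge\varepsilon k/3-O(\Xi).$$

Suppose that $\Xi\le c_1\varepsilon k$ for a sufficiently small constant $c_1$. Then $\mathbb E_lY-\mathbb E_0Y\ge\varepsilon k/4$ for every $l$. The laws $\mathbb P_0$ and $\mathbb P_l$ of the first $T_1$ pulls thus have total variation distance at least $1/16$.

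On the other hand, $\nu\le\varepsilon k$ in $I_0$. There are $L-m+1\ge L/m$ top arms. So in $I_0$ some top arm $l$ is pulled at most $m\varepsilon k/L$ times in expectation by $T_1$. One pull of that arm has divergence
$$3^{-m}\mathrm{kl}(\tfrac12,p^*)=O(3^{-m}m^2\varepsilon^2).$$
The divergence of a bandit history is the sum, over arms, of expected pulls times divergence per pull [3, Lemma 15.1]. Therefore
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_l)=O\Big(\frac{k(m\varepsilon)^3}{L3^m}\Big).$$
Choose $m\varepsilon=c_2\min\{1,(L3^m/k)^{1/3}\}$ for a sufficiently small constant $c_2\le\kappa$. The divergence is then below $2(1/16)^2$, contradicting Pinsker's inequality.

Hence $\Xi>c_1\varepsilon k$, and
$$\Lambda'=\frac{g\Xi}m=\Omega\Big(\frac{\min\{k,(Lk^23^m)^{1/3}\}}{m^3}\Big)=\Omega\Big(\frac{\min\{k,(Lkn)^{1/3}\}}{m^3}\Big).$$
The last step uses $3^mk\ge\min\{n,k^2\}/3$. The bound is $\Omega(k^{2/3}/\log^3k)$, so for $k\ge k_0$ it absorbs the term $10\sqrt k$ in (7). ∎

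For $m=3$, the construction uses six scores that do not depend on $k$. They are rational when $\kappa$ is. After scaling, the $\Omega(T^{2/3})$ bound thus holds on a fixed finite set of integer scores, as in the model of [1].

*Proof of the lower bound in Theorem 4.3.* Take $m=\lceil4\log_3k\rceil\le L$ and $\varepsilon=\kappa/m$. Couple the runs on $I_0$ and $I_m$ so that each pull separates them with probability at most $3^{-m}$. For $i\le m/2$, they separate by time $T_i$ with probability at most $k3^{-m/2}\le1/k$. Their expected STK values at $T_i$ therefore differ by at most $2$.

Apply (7) in $I_0$, where $\lambda$ is smaller by $g\varepsilon$. In $I_m$ we obtain
$$\Delta_i\ge g\varepsilon k-\Lambda'-2\qquad(i\le m/2).$$
The remaining checkpoints have $\Delta_i\ge-\Lambda'$. Lemma 4.8 gives
$$\tfrac18\lfloor m/2\rfloor\,g\varepsilon k\le2m(\Lambda'+2).$$
Since $g\varepsilon=\kappa^2/m^2$, we conclude that $\Lambda=\Omega(k/\log^2k)$. ∎

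## 5 Related Work

**Top-$k$ and extreme bandits.** The model and the guarantee we improve are from Chang and Nargesian [1], whose constant comes from stochastic submodular maximization [2]. For the single best sample, Nishihara et al. [4] show that a learner can need $L$ times as many pulls as an oracle. They measure delay, whereas we measure additive loss relative to the best anytime ratio.

**Unknown budgets.** The idea of competing with the best ratio for each instance comes from Megow and Mestre [5], who study packing and covering with known inputs. Bienkowski et al. [6] beat greedy for incremental maximization of a known submodular function, with a worst-case ratio of about $1/1.373$. Neither work involves learning.

**Regret with nonlinear rewards.** Agrawal and Devanur [7] obtain square-root regret for concave objectives evaluated at one horizon. A $T^{2/3}$ rate caused by costly information is familiar from partial monitoring [8] and from submodular bandits measured against greedy [9]. Our final two-point argument is of that kind. The new ingredient is the chain of checkpoints, which makes the required information rarer as $n$ grows while keeping the decision at time $3k$.

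**Planning with lookahead.** The random restart in Algorithm 2 follows the idea of averaging over replanning times, due to Lin et al. [10]. Restricting restarts to flat points gains the second logarithm.

## 6 Discussion

### 6.1 When to explore

Chang and Nargesian suggest moving exploration to the start when the budget is known. Algorithm 1 stops exploring after $k$ planned pulls. In the range of Theorem 4.2, no more adaptive strategy improves its worst-case loss by more than logarithmic factors, even though only a bound on the horizon is known.

### 6.2 Scope

Our lower bounds concern the ratio $\rho(I)$. They do not show that $T^{2/3}$ is necessary at a smaller fixed ratio such as $1-1/e$. We do not determine $\inf_I\rho(I)$, and a polylogarithmic gap remains between Theorems 4.1 and 4.2. As in the analysis of [1], we assume a flat collection of arms and i.i.d. sampling.

## 7 Conclusion

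In the i.i.d. top-$k$ bandit, the constant in the guarantee of [1] can be raised to the best anytime ratio of each instance. For large $k$ and the ranges of $L$ and $n$ stated in §4, the price is $\tilde\Theta(\min\{k,(Lkn)^{1/3}\})$ over horizons up to $n$, and $\Theta(k/\log^2k)$ over all horizons.

## References

[1] J. Chang and F. Nargesian. Approximating Opaque Top-k Queries. *Proc. ACM Manag. Data* 3(3), Article 129, 2025. arXiv:2503.20119.

[2] A. Asadpour and H. Nazerzadeh. Maximizing Stochastic Monotone Submodular Functions. *Management Science* 62(8), 2016.

[3] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[4] R. Nishihara, D. Lopez-Paz, and L. Bottou. No Regret Bound for Extreme Bandits. *AISTATS*, 2016.

[5] N. Megow and J. Mestre. Instance-Sensitive Robustness Guarantees for Sequencing with Unknown Packing and Covering Constraints. *ITCS*, 2013.

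[6] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental Submodular Maximization: Better Than Greedy. arXiv:2606.28558, 2026.

[7] S. Agrawal and N. Devanur. Bandits with Concave Rewards and Convex Knapsacks. *EC*, 2014.

[8] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret Minimization under Partial Monitoring. *Mathematics of Operations Research* 31(3), 2006.

[9] A. Tajdini, L. Jain, and K. Jamieson. Nearly Minimax Optimal Submodular Maximization with Bandit Feedback. *NeurIPS*, 2024.

[10] M. Lin, Z. Liu, A. Wierman, and L. Andrew. Online Algorithms for Geographical Load Balancing. *IGCC*, 2012.
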